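# Stochastic Complexity of a Restricted Boltzmann Machine by a Dyadic Volume Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyagi (2010) determined the Bayesian stochastic complexity of a restricted Boltzmann machine with $M$ observable and $N<M$ hidden units at the true parameter $0$. The maximum pole of the zeta function is $-MN/4$, of order $M$ if $M=N+1$ and of order $1$ otherwise. We give a short proof that uses neither blowing up nor induction. After each row of the weight matrix is rescaled by its own size, the inverse function theorem gives the relevant volumes, and the theorem follows by summing a geometric series. We also derive the exact values for $M=2,3$ at every true parameter, correcting two cases of the original statement.

**Keywords:** restricted Boltzmann machine, learning coefficient, zeta function, sublevel set, dyadic decomposition

## 1. Introduction

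When a learning model has hidden variables, many parameters can represent the same distribution. Its Bayesian generalization error is then governed by the volume of the set of parameters that nearly represent the true distribution. Equivalently, it is governed by the maximum pole $-\lambda$ of a zeta function and by the order $\theta$ of that pole (Watanabe, 2001, 2009).

Take the restricted Boltzmann machine with two observable units, one hidden unit and true parameter $0$. Its Kullback function is comparable to $(a_1a_2)^2$, so we need the area of $\{|a_1a_2|\le t^2\}$ near the origin. In this set at most one coordinate exceeds $t$ in absolute value. The square where neither does has area of order $t^2$, and so does each piece $2^{m-1}t\le|a_i|\le2^mt$. There are about $\log(1/t)$ pieces. The total area therefore has order $t^2\log(1/t)$, which means that $\lambda=1/2$ and $\theta=2$.

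In this paper we show that the same count proves the main theorem of Aoyagi (2010), stated below as Theorem 3. At most $N$ rows of the weight matrix can be large, because large rows must be almost orthogonal. Doubling the scale of a row multiplies the available volume by $2^N$ and halves the tolerance in $M-1$ constraints. The ratio $2^{N-M+1}$ accounts for both the pole and its order.

The original proof uses two recursive sequences of blow-ups. The first removes the higher order terms of the model and leaves the inner products of distinct rows. The second finds the poles for those inner products. Aoyagi (2013) studied the ideal of this model further. The same inner products arise in factor analysis, where Drton et al. (2025) treat them by blowing up, and Xie (2026) determines the algebraic log canonical threshold of the ideal they generate. Those two problems have no higher order terms. In our proof the higher order terms become a parameter in the inverse function theorem, so no separate reduction is needed.

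Several ingredients are borrowed. Passing to logarithms, the role of the inner products, and the divisibility property (W2) below all have counterparts in Aoyagi (2010, Lemma 7, Eq. (7) and Definition 10). Reading $(\lambda,\theta)$ from volumes is standard (Watanabe, 2009), and Treisman (2026) used it to treat reduced rank regression without a resolution. That argument uses singular values and relies on an orthogonal invariance that the Boltzmann machine lacks. Dyadic decomposition followed by rescaling is a common device in harmonic analysis (Stein, 1993).

Section 2 recalls the Bayesian framework, Section 3 describes the model, Section 4 states the results and Section 5 concludes. The proofs are in the appendices. Theorem 3 needs only Appendix A and Steps 1–3 of Appendix C.

## 2. Stochastic Complexity, Generalization Error and Volume

We write $A\lesssim B$ if $A\le CB$ for a positive constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$.

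Let $p(x|a)$ be a positive analytic model on a finite set, with true parameter $a^*$. As in Aoyagi (2010, Section 4), we work on a sufficiently small neighborhood $V$ of $a^*$. We take $V$ compact and semianalytic, for example a closed ball, and let $\psi$ be a smooth positive prior density on $V$. The Kullback function and the zeta function are

$$K(a)=\sum_xp(x|a^*)\log\frac{p(x|a^*)}{p(x|a)},\qquad J(z)=\int_VK(a)^z\psi(a)\,da .$$

The function $J$ continues meromorphically to $\mathbb C$, and its poles are negative rational numbers (Atiyah, 1970; Watanabe, 2009). Let $-\lambda$ be the maximum pole and $\theta$ its order. Watanabe (2001) showed that the average stochastic complexity for $n$ samples is

$$F(n)=\lambda\log n-(\theta-1)\log\log n+O(1).\tag{1}$$

The generalization error $G(n)=F(n+1)-F(n)$, when it has an asymptotic expansion, satisfies

$$G(n)\cong\frac{\lambda}{n}-\frac{\theta-1}{n\log n}.\tag{2}$$

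We find $\lambda$ and $\theta$ from the following standard fact.

**Lemma 1** *Suppose that $K\asymp\|g\|^2$ on $V$ for a continuous vector-valued function $g$. Suppose also that, for some $\lambda_0>0$ and some integer $\theta_0\ge1$,*

$$v(\varepsilon):=\operatorname{vol}\{a\in V:\|g(a)\|\le\varepsilon\}\asymp\varepsilon^{2\lambda_0}\Big(\log\frac1\varepsilon\Big)^{\theta_0-1}\qquad(\varepsilon\to0).$$

*Then $(\lambda,\theta)=(\lambda_0,\theta_0)$.*

(Proof) For $\lambda_0/2\le s<\lambda_0$, Fubini's theorem gives

$$J(-s)\asymp\int_0^\infty\varepsilon^{-2s-1}v(\varepsilon)\,d\varepsilon\asymp\int_0^1\varepsilon^{2(\lambda_0-s)-1}\Big(\log\frac1\varepsilon\Big)^{\theta_0-1}d\varepsilon\asymp(\lambda_0-s)^{-\theta_0}.$$

Hence $J$ is holomorphic for $\operatorname{Re}z>-\lambda_0$ and has a pole of order $\theta_0$ at $-\lambda_0$. Q.E.D.

## 3. Restricted Boltzmann Machine

Let $M\ge2$ and $N\ge1$. The parameter is a real $M\times N$ matrix $a=(a_{ij})$ with rows $a_1,\dots,a_M\in\mathbb R^N$. For $x\in\{\pm1\}^M$, the model is

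$$p(x|a)\propto\sum_{y\in\{\pm1\}^N}\exp\Big(\sum_{i,j}a_{ij}x_iy_j\Big)\propto e^{f(x,a)},\qquad f(x,a)=\sum_{j=1}^N\log\cosh\Big(\sum_{i=1}^Ma_{ij}x_i\Big).$$

The monomials $x^I=\prod_{i\in I}x_i$, for $I\subset\{1,\dots,M\}$, form an orthogonal basis of the functions of $x$. Set

$$w_I(a)=2^{-M}\sum_xx^If(x,a),\qquad w=(w_I)_{I\ne\emptyset},\qquad w_{ik}=w_{\{i,k\}}\quad(i\neq k).$$

Then $p(x|a)=\exp\big(\sum_{I\ne\emptyset}w_Ix^I-\Phi(w)\big)$, where $\Phi(w)$ is the logarithm of the normalizing constant. With $w^*=w(a^*)$, we have

$$K=\Phi(w)-\Phi(w^*)-\nabla\Phi(w^*)\cdot(w-w^*).$$

The Hessian of $\Phi$ is the covariance matrix of the $x^I$. It is positive definite, since no nontrivial linear combination of the $x^I$, $I\ne\emptyset$, is constant. Therefore

$$K(a)\asymp\|w(a)-w^*\|^2\quad\text{on }V.\tag{3}$$

Put $r(a)=\max_i|a_i|$. The analytic functions $w_I$ have three elementary properties.

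**(W1)** If $\#I$ is odd, then $w_I=0$, because $f$ is even in $x$.

**(W2)** If $a_i=0$, then $w_{ik}(a)=0$, because $f$ does not then depend on $x_i$.

**(W3)** Near $a=0$, we have $w_{ik}(a)=a_i\cdot a_k+O(r(a)^4)$, and $w_I(a)=O(r(a)^4)$ for $\#I>2$. This follows from $\log\cosh s=s^2/2+O(s^4)$.

The proof of Theorem 3 uses nothing else about the model.

## 4. Main Results

We number the theorems as in Aoyagi (2010). For $M=3$, call $a^*$ *degenerate* if it has a zero row and the matrix $(\sinh2a^*_{ij})$ has rank one.

**Theorem 2** *For $M=2,3$, the constants in Eqs. (1) and (2) are as follows.*

(Case 1) *Let $M=2$. Then $\lambda=1/2$. The order is $\theta=2$ if $N=1$ and $a^*=0$, and $\theta=1$ otherwise.*

(Case 2) *Let $M=3$. Then $(\lambda,\theta)$ is given by the following table.*

| | $a^*=0$ | $a^*$ degenerate | all other $a^*$ |
|---|---|---|---|
| $N=1$ | $(3/4,\,1)$ | $(1,\,1)$ | $(3/2,\,1)$ |
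| $N=2$ | $(3/2,\,3)$ | $(3/2,\,2)$ | $(3/2,\,1)$ |
| $N\ge3$ | $(3/2,\,1)$ | $(3/2,\,1)$ | $(3/2,\,1)$ |

Appendix B treats $a^*\ne0$, and Appendix C treats $a^*=0$.

**Remark 1** The table differs from the printed Theorem 2 of Aoyagi (2010) in two places.

(i) For $N=1$ and degenerate $a^*$, the printed value is $\lambda=1/2$. The value $1$ can be checked directly. With $b_i=\tanh a_{i1}$, we have $p(x|a)=(1+\sum_{i<k}b_ib_kx_ix_k)/8$. Thus $K\asymp b_2^2+b_3^2$ near a point $(b_1^*,0,0)$ with $b_1^*\ne0$.

(ii) For $N=2$, the printed list for $\theta=2$ omits the degenerate parameters with four nonzero entries. The matrix with rows $(1,1),(1,1),(0,0)$ is an example.

The main theorem covers every machine with more observable than hidden units.

**Theorem 3** *If $M>N$ and $a^*=0$, then the constants in Eqs. (1) and (2) are*

$$\lambda=\frac{MN}{4},\qquad\theta=\begin{cases}1,&M>N+1,\\ M,&M=N+1.\end{cases}$$

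The proof is in Appendix C.

**Remark 2** Theorems 2 and 3 cover all the cases for which Aoyagi (2010) gives exact values. Theorem 4 of that paper states bounds on $\lambda$ for the other cases. We neither use nor reprove those bounds.

## 5. Conclusion

We have obtained the maximum pole and its order from one volume formula, Eq. (5) below. The value $MN/4$ comes from the cell in which every row is small. When $M>N+1$, the contributions of the other cells decay geometrically. When $M=N+1$, all cells with at most $N$ large rows contribute comparable amounts. The $N$ free scales then give $N$ logarithms, so the order is $N+1=M$.

When $4\le M\le N$, the contributions grow with the scale, and the interactions among four or more units can no longer be neglected. An exact count in that range would have to include them.

## Appendix A. The Inverse Function Theorem with a Parameter

Near a regular level set, the volume cut out by several constraints is comparable to the product of their tolerances. We need this uniformly in a parameter.

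**Lemma 4** *Let $Q\subset\mathbb R^d$ be compact, $E$ a finite set, and $H:\mathbb R^M\times\mathbb R^d\to\mathbb R^E$ a $C^1$ map. Assume that $\partial_uH(0,u)$ is surjective at every point of $Z=\{u\in Q:H(0,u)=0\}$. Put*

$$X(\rho,\delta)=\{u\in Q:|H_e(\rho,u)|\le\delta_e\text{ for all }e\in E\}.$$

*Then there is $\eta>0$ such that the following hold uniformly for $\|\rho\|\le\eta$ and $\delta\in(0,\eta]^E$.*

(1) *If $Z$ is empty, then $X(\rho,\delta)$ is empty.*

(2) *If $Z$ contains an interior point of $Q$, then $\operatorname{vol}X(\rho,\delta)\asymp\prod_e\delta_e$.*

(Proof) For $u_0\in Z$, choose a linear map $\ell$ such that $(\partial_uH(0,u_0),\ell)$ is invertible. By the inverse function theorem,

$$(\rho,u)\mapsto(\rho,\,H(\rho,u),\,\ell(u-u_0))$$

maps an open neighborhood $U$ of $(0,u_0)$ diffeomorphically onto an open cube centered at $0$, with absolute Jacobian $\asymp1$. Hence, for small $\rho$ and $\delta$,

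$$\operatorname{vol}\{u:(\rho,u)\in U,\ |H_e(\rho,u)|\le\delta_e\text{ for all }e\}\asymp\prod_e\delta_e .$$

If $u_0$ is interior to $Q$, we may take $U\subset\mathbb R^M\times Q$. This gives the lower bound in (2).

Finitely many such sets $U$ cover $\{0\}\times Z$, and none are needed if $Z$ is empty. On the compact part of $[-1,1]^M\times Q$ outside them, the continuous function $\|(\rho,H)\|$ is positive, so it exceeds some $\eta>0$. This gives (1) and the upper bound in (2). Q.E.D.

## Appendix B. Two or Three Observable Units

For $M\le3$, property (W1) leaves only the pair interactions $w_{ik}$. For $M=3$, the classical star–triangle relation (see Baxter, 1982) turns them into exact inner products.

**Lemma 5** *Let $M=3$. There is an analytic map $a\mapsto\xi$ of $3\times N$ matrices, with nowhere vanishing Jacobian, such that $w_{ik}=\xi_i\cdot\xi_k$. The matrices $a$ and $\xi$ have the same zero entries. If they have a zero row, then $\xi$ and $(\sinh2a_{ij})$ have the same rank.*

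(Proof) Since $w$ is a sum over the columns of $a$, we define the map column by column. For a column $c\in\mathbb R^3$, put $s_i=\sinh2c_i$, $h_i=\cosh2c_i$ and $b_i=\tanh c_i$. Let $\{i,k,l\}=\{1,2,3\}$. By the identity $2\cosh(A+B)\cosh(A-B)=\cosh2A+\cosh2B$, the coefficient of $x_ix_k$ in $\log\cosh(c\cdot x)$ is

$$\frac14\log\frac{h_ih_k+h_l+s_is_k}{h_ih_k+h_l-s_is_k}=s_is_k\,g_l .$$

Here $g_l$ is positive and analytic, and it equals $1/(2(h_ih_k+h_l))$ where $s_is_k=0$.

Define the new column $\gamma$ by $\gamma_i=s_i\sqrt{g_kg_l/g_i}$. Then $\gamma_i\gamma_k=s_is_kg_l$, as required, and $\gamma_i=0$ exactly when $c_i=0$. If $c_l=0$, then $g_i=g_k$, so $\gamma$ is a positive multiple of $(s_1,s_2,s_3)$. This proves the statement about ranks.

For the Jacobian, let $P(b)=(b_2b_3,b_1b_3,b_1b_2)$, so that $\det P'(b)=2b_1b_2b_3$. In the machine with the single column $c$, the $x_i$ are independent given $y$, with means $yb_i$. The mean of $x_ix_k$ is therefore $b_ib_k$. This says that $P(b)=\nabla\Phi(P(\gamma))$, where $\Phi$ is restricted to the pair interactions. Taking Jacobians gives

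$$b_1b_2b_3=\det\nabla^2\Phi(P(\gamma))\cdot\gamma_1\gamma_2\gamma_3\cdot\det\frac{\partial\gamma}{\partial b}.$$

Each $\gamma_i/b_i$ extends to a positive analytic function. Cancelling $b_1b_2b_3$ and using continuity, we see that $\det(\partial\gamma/\partial b)$ never vanishes. Q.E.D.

**Proof of Theorem 2 for $a^*\ne0$**

(Case 1) For $M=2$, we have $w_{12}=\sum_j\operatorname{artanh}(\tanh a_{1j}\tanh a_{2j})$, whose gradient is nonzero at $a^*\ne0$. So $v(\varepsilon)\asymp\varepsilon$ for $g=w-w^*$, and Lemma 1 gives $(1/2,1)$.

(Case 2) Use the coordinates $\xi$ of Lemma 5, and number the rows so that $\xi_1^*\ne0$. Put $\alpha=\xi_1\cdot\xi_2$ and $\beta=\xi_1\cdot\xi_3$. Near $\xi_1^*$, choose an orthonormal basis of $\xi_1^\perp$ depending analytically on $\xi_1$. Let $\sigma,\tau\in\mathbb R^{N-1}$ be the components of $\xi_2,\xi_3$ along this basis. Then $(\xi_1,\alpha,\beta,\sigma,\tau)$ are local coordinates, and

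$$w_{12}=\alpha,\qquad w_{13}=\beta,\qquad w_{23}=\alpha\beta|\xi_1|^{-2}+\sigma\cdot\tau .$$

By Eq. (3), we may apply Lemma 1 with $g=(\alpha-\alpha^*,\beta-\beta^*,R-R^*)$, where

$$R=\alpha^*\beta^*|\xi_1|^{-2}+\sigma\cdot\tau$$

and stars denote values at $a^*$. The gradient of $R$ vanishes at $a^*$ exactly when $\alpha^*\beta^*=0$ and $\sigma^*=\tau^*=0$. This means that $\xi^*$ has rank one and a zero row, or equivalently that $a^*$ is degenerate.

If $a^*$ is not degenerate, the three components of $g$ have independent gradients, so $v(\varepsilon)\asymp\varepsilon^3$.

If $a^*$ is degenerate, then $R-R^*=\sigma\cdot\tau$. For $N=1$ this is zero, so $v(\varepsilon)\asymp\varepsilon^2$. For $N\ge2$ and fixed $\sigma\neq0$, the condition $|\sigma\cdot\tau|\le\varepsilon$ confines $\tau$ to a slab of width $2\varepsilon/|\sigma|$. Hence

$$v(\varepsilon)\asymp\varepsilon^2\int_{|\sigma|\le1}\min\Big(1,\frac{\varepsilon}{|\sigma|}\Big)d\sigma\asymp\begin{cases}\varepsilon^3\log(1/\varepsilon),&N=2,\\ \varepsilon^3,&N\ge3.\end{cases}$$

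Lemma 1 now gives the last two columns of the table. Q.E.D.

## Appendix C. The Dyadic Count

Let $a^*=0$, so that $w^*=0$. By Eq. (3) and Lemma 1, it suffices to estimate

$$v(\varepsilon)=\operatorname{vol}\{a\in V:\|w(a)\|\le\varepsilon\}.$$

**Proof of Theorem 3**

Steps 1 and 2 hold for all $M$ and $N$.

### C.1 Step 1: Rescaling the Rows

For $\rho\in\mathbb R^M$ and $u=(u_1,\dots,u_M)\in(\mathbb R^N)^M$, set

$$H_{ik}(\rho,u)=\frac{w_{ik}(\rho_1u_1,\dots,\rho_Mu_M)}{\rho_i\rho_k}.\tag{4}$$

By (W2), the numerator vanishes on $\rho_i=0$ and on $\rho_k=0$, so $H_{ik}$ extends analytically to all $(\rho,u)$. By (W3), $H_{ik}(0,u)=u_i\cdot u_k$.

Let $S\subset\{1,\dots,M\}$, which will index the large rows. Let $E_S$ be the set of pairs $\{i,k\}$ that meet $S$, and put

$$Q_S=\{u:\ \tfrac12\le|u_i|\le1\text{ for }i\in S,\ \ |u_i|\le1\text{ for }i\notin S\}.$$

We apply Lemma 4 to $(H_e)_{e\in E_S}$ on $Q_S$. At a point of the zero set $Z$, each $u_i$ with $i\in S$ is nonzero and orthogonal to all the other rows. Given a pair $\{i,k\}$ with $i\in S$, move $u_k$ in the direction $u_i$. This changes $u_i\cdot u_k$ at the rate $|u_i|^2\ne0$, and it changes no other inner product of distinct rows. The derivative is therefore surjective.

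If $\#S>N$, then $Z$ is empty, since $\mathbb R^N$ contains at most $N$ nonzero mutually orthogonal vectors. If $\#S\le N$, then $Z$ contains an interior point of $Q_S$: take orthogonal vectors of length $3/4$ for $i\in S$, and zero for the other rows.

Fix $\eta>0$ for which Lemma 4 holds for every $S$, and let $V\subset\{r(a)\le\eta\}$.

### C.2 Step 2: The Volume in One Cell

Let $L$ be a large integer and $t=2^{-L}\eta$. All implied constants below are independent of $L$ and $m$. For $m\in\{0,\dots,L\}^M$, put

$$\rho_i=2^{m_i}t\le\eta,\qquad S=\{i:m_i>0\},\qquad C_m=\{(\rho_1u_1,\dots,\rho_Mu_M):u\in Q_S\}.$$

The cells $C_m$ cover $\{r(a)\le\eta\}$ and overlap only in null sets. Let

$$X_m=\{a\in C_m:\ |w_{ik}(a)|\le\eta t^2\text{ for all }\{i,k\}\in E_S\}.$$

In the variables $u$, these conditions read $|H_{ik}(\rho,u)|\le\eta\,2^{-m_i-m_k}$. By Step 1, $X_m$ is empty if $\#S>N$. If $\#S\le N$, then

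$$\operatorname{vol}X_m\asymp\prod_i\rho_i^N\prod_{i<k}2^{-m_i-m_k}=t^{MN}\prod_i2^{(N-M+1)m_i}.\tag{5}$$

The product may run over all pairs because a pair outside $E_S$ contributes the factor $1$.

Summing over $m$ according to $s=\#S$, we find that the total volume of the sets $X_m$ is $\asymp t^{MN}T(L)$, where

$$T(L)=\sum_{s=0}^{\min(M,N)}\binom Ms\Big(\sum_{l=1}^L2^{(N-M+1)l}\Big)^s .$$

Every $a\in V$ with $\|w(a)\|\le\eta t^2$ lies in some $X_m$. Therefore

$$v(\eta t^2)\lesssim t^{MN}\,T(L).\tag{6}$$

### C.3 Step 3: The Matching Lower Bound

Keep only the cells with all $m_i\le L/2$. On them $r(a)\le\sqrt{\eta t}$, so they lie in $V$ when $L$ is large. On the corresponding sets $X_m$, every component of $w$ is $O(t^2)$:

- for pairs in $E_S$, by the definition of $X_m$;
- for the other pairs, by (W3), since $|a_i|,|a_k|\le t$ and $r(a)^4\lesssim t^2$;
- for all remaining $I$, by (W1) and (W3).

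Summing Eq. (5) over these cells gives, for some constant $C$,

$$v(Ct^2)\gtrsim t^{MN}\,T(\lfloor L/2\rfloor).\tag{7}$$

If $M>N+1$, the geometric series in $T$ converges, and $T(L)\asymp1$. If $M=N+1$, it equals $L$, and $T(L)\asymp L^N$. In both cases the right sides of Eqs. (6) and (7) are comparable. Since $v$ is monotone and $t^2=4^{-L}\eta^2$, we conclude that

$$v(\varepsilon)\asymp\begin{cases}\varepsilon^{MN/2},&M>N+1,\\ \varepsilon^{MN/2}\big(\log(1/\varepsilon)\big)^{M-1},&M=N+1.\end{cases}$$

Lemma 1 gives the theorem. Q.E.D.

**Proof of Theorem 2 for $a^*=0$**

The cases with $M>N$ follow from Theorem 3, so let $M\le3$ and $M\le N$. Then $T(L)\asymp2^{M(N-M+1)L}$, and Eq. (6) gives $v(\eta t^2)\lesssim t^{M(M-1)}$.

For the reverse inequality, fix an integer $L_0\ge0$ with $\{r(a)\le2^{-L_0}\eta\}\subset V$, and take all $m_i=L-L_0>0$. Every pair then belongs to $E_S$, and $w$ has only pair components, so $\|w\|\le\eta t^2$ on $X_m\subset V$. By Eq. (5), $\operatorname{vol}X_m\asymp t^{M(M-1)}$.

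Thus $v(\varepsilon)\asymp\varepsilon^{M(M-1)/2}$, and $(\lambda,\theta)=(M(M-1)/4,\,1)$. Q.E.D.
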